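\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Back}{\textsc{Back}}
\newcommand{\Hop}{\textsc{Hop}}
\newcommand{\Dec}{\textsc{Dec}}
\newcommand{\Step}{\textsc{Step}}
\newcommand{\When}{\textsc{When}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\out}{\operatorname{out}}

\title{One Loop and Three Levels:\\ How Much Nesting Karel Programs Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic datasets for program synthesis are often described by features of their target programs, such as the nesting of control flow. In the Karel DSL one would expect deeper nesting to give new behaviors, because the language has no variables and the classical methods for removing nested loops depend on them. We determine exactly how much nesting Karel needs. Every Karel program, and more generally every finite-state robot, is equivalent on grids of all sizes to a Karel program with a single \texttt{while} loop and nesting depth three. No scratch cell or reserved marker count is assumed. Depth three is optimal: a \texttt{while} inside a \texttt{while} can always be removed, but a \texttt{while} inside an \texttt{if} sometimes cannot. If the robot is guaranteed to start on an empty cell, the optimal depth drops to two.
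\end{abstract}

\section{Introduction}

Karel \citep{pattis} is a standard benchmark for learning programs with loops and conditionals \citep{devlin,bunel,trivedi}. A Karel program steers a robot through a grid of walls and markers, and a synthesizer must recover the program's behavior from input and output grids. Because the training programs are generated at random, the designer of a dataset has to decide which kinds of program it should cover.

\citet{shin} propose to control such datasets through \emph{salient variables}, one of which is the amount of nested control flow. They build one test set of programs with \texttt{while} inside \texttt{while} and another with \texttt{while} inside \texttt{if}. A model that scores $73.52\%$ on the usual test set scores $0.64\%$ and $2.23\%$ on these two. However, nesting is a property of the program text, whereas the model is shown, and graded on, only the program's behavior. This leads to a question that appears not to have been asked: \emph{which kinds of nesting can the behavior of a Karel program force?}

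In a language with variables the answer is classical. One stores a program counter in a fresh variable and runs a single loop. Karel has no variables, and its only memory is the grid. Every cell may hold any legal number of markers, and all of these numbers may have to appear in the output. For languages with abstract actions and no variables, even some very simple flowcharts have no structured equivalent \citep{kozentseng,schmid}. It is therefore plausible that Karel has an infinite nesting hierarchy and is weaker than a robot with a few bits of internal state.

In this paper, we show that both expectations are false. Our contributions are as follows:
\begin{itemize}
\item We compile every finite-state robot into an equivalent Karel program with one \texttt{while} loop and nesting depth three. Thus Boolean variables, \texttt{break} and \texttt{goto} would add no expressive power to the DSL.
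\item We prove that the hierarchy is strict up to depth three. We give a short program such that every equivalent program has a loop that lies inside a conditional and itself contains control flow.
\item We show that the answer depends on the support of the input distribution. It is exactly two when the starting cell has no markers.
\end{itemize}
These results concern expressive power. The compiled programs can be exponentially large.

\section{Related Work}

\subsection{Structured Programs With and Without Variables}
\citet{bohm} structure arbitrary flowcharts using auxiliary Boolean storage. With such storage one loop suffices \citep{cooper}; \citet{harel} traces the history of this folk theorem. Without it there are obstructions \citep{ashcroft,peterson,kosaraju}. For uninterpreted actions and tests, \citet{kozentseng} and \citet{schmid} give small automata that no while program expresses, and \citet{tencate} prove that no finite set of additional regular control flow operations closes the gap.

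These are the closest results to ours, and they do not decide the question for Karel. The positive results need storage that Karel lacks. The negative results require equivalence under every interpretation of the actions. We obtain the one-loop theorem for Karel's own actions, with no added storage and with the optimal depth.

Within program synthesis, \citet{voigt} group arithmetic programs by behavior and keep shortest representatives. We know of no earlier result on the least nesting depth of a Karel behavior.

\subsection{Machines with No Spare Memory}
The states of a Turing machine can be traded for a larger alphabet \citep{shannon} or for padding between tape cells \citep[Lemma 2.7]{barbieri}. We change neither the alphabet nor the grid. Our use of memory that is already full is in the spirit of catalytic computation \citep{buhrman}, although catalytic machines also have a clean work tape.

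Several of our tools adapt known ideas. Our local maps are the generalized shifts of \citet{moore}, studied by \citet{barbieri}, transferred to grids with walls. Sparse sets that meet every long orbit are familiar from the marker lemma of \citet{krieger}. Our rule for choosing one comes from genomics, where it defines charged contexts \citep{zheng} and closed syncmers \citep{edgar}. The use of subexponential growth to move a sparse set into a denser one follows \citet{downarowicz}. One step factors a map in three stages, as in the networks of \citet{clos}.

\section{Compilation Methodology}
\label{sec:method}

We use the DSL of \citet{shin}, recalled in Appendix~\ref{sec:domain}, on finite grids of arbitrary size. A \emph{room} is a finite, nonempty, connected set $G\subset\mathbb Z^2$ of free cells, surrounded by walls. Cells that the robot cannot reach play no role. A \emph{pose} is a cell of $G$ and one of four directions. A \emph{world} consists of a room, a pose, and a marker count in $\Sigma=\{0,\dots,9\}$ for each cell. We write $X$ for the set of worlds and $X_G$ for those with room $G$.

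A program computes a partial map from $X$ to $X$, undefined where the program crashes or runs forever. Two programs are \emph{equivalent} if they compute the same partial map. An action has \emph{depth} $0$, a sequence has the largest depth of its parts, and each \texttt{if}, \texttt{while} or \texttt{repeat} adds one to the depth of its contents. We count \texttt{ifElse} as an \texttt{if}.

A \emph{controller} is a finite-state robot. It has a finite set $Q$ of states, including a start state $q_0$ and a halting state. Every non-halting state either performs a Karel action and passes to a fixed state, or branches on a Karel test. Its \emph{configurations} are the elements of $Q\times X$, and one step is a partial map $f$ on configurations. Every Karel program is a controller, even if we allow \texttt{goto} and finitely many Boolean variables.

The difficulty in simulating a controller by one loop is a matter of counting. Each time the loop tests its condition, the program remembers nothing except the world. There are $|Q|$ times as many configurations as worlds, so they cannot all be encoded. Clearing a cell to hold the state does not help, since the cell's old count must then be stored too.

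We therefore encode only a few configurations, which we call \emph{checkpoints}. We choose them so that they can be recognized from a bounded neighborhood of the robot, so that they are far fewer than the worlds, and so that every run soon reaches one unless it stops or cycles. A checkpoint, state included, can then be compressed into a world in which the robot stands on an empty cell. One loop iteration passes from the code of one checkpoint to the code of the next.

Two further steps are needed. We must steer the long runs into the loop without losing information about the other inputs. We must also write the resulting lookup tables with almost no nested conditionals.

\section{Application to Karel: Nesting That Can Be Removed}
\label{sec:upper}

\begin{theorem}[Normal Form]
Every controller is equivalent to a Karel program of the form
\begin{center}\upshape
\begin{tabular}{l}
\textsc{Prepare}\texttt{;}\\
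\texttt{if (not markersPresent) \{}\\
\qquad\textsc{Enter}\texttt{;}\\
\qquad\texttt{while (not markersPresent) \{} \textsc{Body} \texttt{\};}\\
\qquad\textsc{Leave}\\
\texttt{\} else \{} \textsc{Bypass} \texttt{\}}
\end{tabular}
\end{center}
where the five named blocks contain no loops, \textsc{Body} has depth at most $1$, and the other four have depth at most $2$. In particular, the program has one loop and depth at most $3$.
\end{theorem}

The construction is in Section~\ref{sec:code} of the Appendix and the proof is in Section~\ref{sec:proof}. The program can be computed from the controller and has size $2^{\operatorname{poly}(|Q|)}$, independent of the grid (Section~\ref{sec:size}).

It follows that every task in the \texttt{while}-inside-\texttt{while} test set of \citet{shin} has a solution with one loop that is correct on all grids. It also follows that Karel is closed under every finite-state control construct. For example, ``repeat $P$ until the value of test $b$ stops changing'' cannot be written with \texttt{if} and \texttt{while} when $P$ is an abstract action \citep[Theorem 2.4]{tencate}. It can be written in Karel for every Karel program $P$ and test $b$.

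\section{Application to Karel: Nesting That Cannot Be Removed}
\label{sec:lower}

\subsection{Two Witness Programs}
Define the macros
\begin{align*}
\Back&=\texttt{turnLeft; turnLeft},\\
\Hop&=\texttt{if (frontIsClear) \{move; }\Back\texttt{\}},\\
\Step&=\texttt{turnLeft; }\Hop.
\end{align*}
In every room \Hop{} is an involution of the poses, so \Step{} permutes the poses. Our witnesses are
\begin{align*}
W_2&=\texttt{if (not frontIsClear) \{}\Back\texttt{; while (frontIsClear) \{move\}\}},\\
W_3&=\texttt{if (markersPresent) \{}\Step\texttt{; while (not markersPresent) \{}\Step\texttt{\}\}}.
\end{align*}
They have depths $2$ and $3$. Let $\mathcal K_d$ be the set of partial maps computed by programs of depth at most $d$.

\begin{theorem}[Optimality]
Every program equivalent to $W_2$ has a \texttt{while} inside an \texttt{if}. Every program equivalent to $W_3$ has a \texttt{while} that lies inside an \texttt{if} and contains an \texttt{if} or a \texttt{while}. Consequently
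\[
\mathcal K_0\subsetneq\mathcal K_1\subsetneq\mathcal K_2\subsetneq\mathcal K_3=\mathcal K_4=\cdots.
\]
\end{theorem}

\begin{proof}
We may unroll every \texttt{repeat}, since this creates no new nesting.

Both witnesses permute each $X_G$. The program $W_2$ exchanges the two outward-facing poses at the ends of each maximal row or column segment, and fixes the other poses. The program $W_3$ leaves the markers alone and fixes the poses on unmarked cells. On the remaining poses it is the first-return map of the permutation \Step, which is again a permutation. By the Permutation Lemma below, every \texttt{while} in a program equivalent to either witness lies inside an \texttt{if}.

Since $W_2$ can move the robot arbitrarily far, an equivalent program has at least one \texttt{while}. This proves the first claim.

For the second, take the corridor $c_0,\dots,c_n$ of the Corridor Lemma below. Mark only $c_0$ and $c_n$, and start on $c_0$ with $c_1$ to the left. On entering an interior cell $c_i$ the robot faces $c_{i-1}$. Repeating \Step{} tries the other three directions first, so the robot continues to $c_{i+1}$. Hence $W_3$ ends on $c_n$. As $n$ is arbitrary, the Corridor Lemma shows that some loop body of an equivalent program contains control flow.

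Thus $W_2$ is not in $\mathcal K_1$ and $W_3$ is not in $\mathcal K_2$. The program \texttt{while (frontIsClear) \{move\}} separates $\mathcal K_1$ from $\mathcal K_0$, and the equalities follow from the Normal Form Theorem.
\end{proof}

\begin{lemma}[Permutation]
If a program without \texttt{repeat} permutes $X_G$ for some room $G$ with at least two cells, then each of its \texttt{while} loops lies inside an \texttt{if}.
\end{lemma}

\begin{proof}
Otherwise the program has the form $P_1\texttt{; while (}b\texttt{) \{}P_2\texttt{\}; }P_3$, where $P_1$ and $P_3$ may be empty. The part before $P_3$ is total and injective on the finite set $X_G$, so it is onto. All of its outputs make $b$ false. But in a room with at least two cells, every test and every negated test is true in some world.
\end{proof}

We use the fact that the Thue--Morse binary word contains no factor $www$ with $w$ nonempty \citep{thue}.

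\begin{lemma}[Corridor]
Let $G_n=\{c_0,\dots,c_n\}$, where $c_i$ lies one step east or north of $c_{i-1}$ according to the $i$th letter of the Thue--Morse word. Let $P$ be a program without \texttt{repeat} whose loop bodies contain only actions. On the worlds of $G_n$ where $P$ is defined, the distance between the robot's initial and final cells is bounded independently of $n$.
\end{lemma}

\begin{proof}
The sum of the coordinates increases along $G_n$, so only consecutive cells are adjacent. Consider one execution of a loop whose body has $\ell$ actions. If the body has a nonzero net turn, or leaves the pose unchanged, then four iterations restore the pose. The displacement is then at most $3\ell$.

Otherwise every iteration repeats the previous walk, translated by a fixed vector $v\ne0$. The first walk, from $c$ to $c+v$, covers the corridor segment between these cells. Three completed iterations would give three consecutive translates of that segment, and hence a factor $www$. So at most two iterations are completed, and the displacement is again at most $3\ell$.

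No loops are nested, so each loop and each action outside the loops is executed at most once. Summing their displacements gives the bound.
\end{proof}

\subsection{Changing the Input Distribution}
\citet{shin} show experimentally that the choice of input grids strongly affects a synthesizer. It also affects how much nesting is necessary.

\begin{corollary}[Empty Start]
On inputs whose starting cell has no markers, every controller is equivalent to a program with one loop and depth at most $2$. Depth $1$ does not suffice.
\end{corollary}

\begin{proof}
The upper bound is shown at the end of the proof of the Normal Form Theorem. For the lower bound, mark only $c_n$ in $G_n$ and start on $c_0$. The program \texttt{while (not markersPresent) \{}\Step\texttt{\}} ends on $c_n$. By the Corridor Lemma, no program of depth $1$ does so for all $n$.
\end{proof}

The published datasets use grids of size at most $16\times16$. Under any fixed size bound, loops can be replaced by a table of all worlds, which is why we ask for one program that works at all sizes. The Permutation Lemma still applies under the bound. After unrolling \texttt{repeat}, a program that agrees with $W_2$ or $W_3$ on those grids either has a \texttt{while} inside an \texttt{if} or has no \texttt{while} at all.

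\section{Conclusion}
As a property of behavior, Karel's nesting depth takes exactly the four values $0,1,2,3$, and one loop is always enough. Of the two nestings tested by \citet{shin}, only \texttt{while} inside \texttt{if} can be forced by input-output behavior.

The main limitation of our construction is its size. It does not suggest that nested programs can be left out of training data, since they may be far shorter than their one-loop equivalents. Whether the normal form can have polynomial size is open. Our programs also rewrite and restore markers even when the original program only reads them. The nesting hierarchy for programs that may not write is a natural subject for future work.

\appendix
\section{The Karel Domain}
\label{sec:domain}

\paragraph{Language.}
The actions are \texttt{move}, \texttt{turnLeft}, \texttt{turnRight}, \texttt{pickMarker} and \texttt{putMarker}. We shorten the last two to \texttt{pick} and \texttt{put}. Moving into a wall, or taking a count outside $\Sigma$, is a crash. A condition is one of the tests \texttt{frontIsClear}, \texttt{leftIsClear}, \texttt{rightIsClear} and \texttt{markersPresent}, or its negation. Statements are built by sequencing, \texttt{if} with an optional \texttt{else}, \texttt{while}, and \texttt{repeat} with a constant count. We write $P^j$ for $j$ copies of $P$ in sequence.

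\paragraph{Tags and densities.}
The \emph{tag} of a world is the count on the robot's cell, and $Z_s$ is the set of worlds with tag $s$. For $z\in Z_0$, we write $z+s$ for the same world with tag $s$. The \emph{density} of a set $Y$ of worlds or configurations at a pose $p$ of a room $G$ is
\[
\mu_p(Y)=10^{-|G|}\cdot\#\{y\in Y: y\text{ has room $G$ and pose }p\}.
\]
Thus $\mu_p(Z_s)=1/10$, $\mu_p(X)=1$ and $\mu_p(Q\times X)=|Q|$.

\paragraph{Local maps.}
Distances are lengths of shortest paths in the room. A \emph{rigid motion} is a translation or rotation of the grid. The \emph{$r$-shape} of a pose is the set of cells within distance $r$, written in coordinates that put the robot at the origin facing north. The \emph{$r$-view} of a world is this shape together with its counts. The view of a configuration also includes the state. There are finitely many $r$-views. Whenever we order or choose objects near a pose, we do so in that pose's coordinates.

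A set is \emph{local} if, for some \emph{radius} $r$, membership depends only on the $r$-view. A partial map is \emph{local} if, for some $r$, it leaves the room and all counts outside the $r$-view unchanged, and the $r$-view determines whether it is defined, the new counts and state, and the new pose, which lies within the view. The same rule must serve for all rooms. The step map of a controller is local, and so is any program without \texttt{while}. We use two facts throughout.

\begin{itemize}
\item[(L1)] Local sets and maps are closed under Boolean operations, composition, definition by cases, preimages and images. Every local map has a local \emph{section}, that is, a right inverse on its image.

For images and sections, note that a preimage of $y$ under a map of radius $r$ has its whole $r$-view within distance $2r$ of the robot in $y$, and agrees with $y$ elsewhere. So the $2r$-view of $y$ determines the list of preimages, and we can take the first. The other assertions follow by adding radii.

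\item[(L2)] For fixed $m$, the worlds whose room has at most $m$ cells form a local set. On this set, every room-preserving partial map that commutes with rigid motions is local. This includes the map computed by any controller.

Indeed, the $m$-view has at most $m$ cells exactly when the room does, and in that case it shows the whole world.
\end{itemize}

\section{Checkpoint Compilation Algorithm}

\subsection{Full Pseudocode}
\label{sec:code}
Let the controller have step map $f$ and compute the partial map $F$. The procedure defines five partial maps on worlds, using the lemmas of Section~\ref{sec:proof}. Each map is undefined outside the cases listed.

\begin{algorithmic}
\Procedure{Compile}{$Q,q_0,f$}
\State $(A,T,m_0)\gets$ checkpoints for $f$ \Comment{Checkpoint Lemma}
\State $e\gets$ a local injection $A\to Z_0$ \Comment{Packing Lemma}
\State $\nxt(y)\gets$ the first of $f(y),\dots,f^T(y)$ that lies in $A$, if there is one
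\State $\out(y)\gets$ the output of the run from $y$, if it halts within $T$ steps
\State $n(x)\gets\nxt(q_0,x)$
\State $\sigma\gets$ a local section of $n$, and $R\gets$ the image of $\sigma$
\State $(\iota,m_1)\gets$ the involution and threshold for $n:R\to A$ \Comment{Gathering Lemma}
\State call $x$ \emph{hard} if $n(x)$ is defined and its room has more than $\max(m_0,m_1)$ cells
\State call every other world \emph{easy}
\State $\textsc{Prepare}(x)\gets\iota(\sigma(n(x)))$ if $x$ is hard, and $\iota(x)$ if $x$ is easy
\State $\textsc{Bypass}(z)\gets F(\iota(z))$ if $\iota(z)$ is easy
\State $\textsc{Enter}(z)\gets e(n(\iota(z)))$ if $\iota(z)$ is hard, and $z+2$ otherwise \Comment{$z\in Z_0$}
\State $\textsc{Body}(e(y))\gets e(\nxt(y))$ if this is defined, and $e(y)+1$ otherwise \Comment{$y\in A$}
\State $\textsc{Leave}(e(y)+1)\gets\out(y)$, and $\textsc{Leave}(z+2)\gets\textsc{Bypass}(z)$
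\State write \textsc{Body} by the Depth One Lemma and the other maps by the Depth Two Lemma
\State \Return the program displayed in Section~\ref{sec:upper}
\EndProcedure
\end{algorithmic}

\subsection{Proof of Correctness}
\label{sec:proof}

\begin{proof}[Proof of the Normal Form Theorem]
The injection $e$ exists because $\mu_p(A)\le10^{-4}<\mu_p(Z_0)$ at every pose. The map $n$ is injective on $R$, so the Gathering Lemma applies.

Suppose that the room has more than $m_0$ cells and $\nxt(y)$ is undefined. By the Checkpoint Lemma, $f(y),\dots,f^T(y)$ are not all defined and distinct. So the run from $y$ halts or crashes within $T$ steps, or enters a cycle. In each case,
\begin{equation}\label{eq:out}
\text{the result of the run from $y$ is $\out(y)$,}
\end{equation}
where both sides may be undefined. By \eqref{eq:out} and (L2), the restriction of $F$ to the easy worlds is local. By (L1), all five maps are local. Since \textsc{Body} maps a subset of $Z_0$ into $Z_0\cup Z_1$, the two depth lemmas give blocks of the stated depths.

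Let $x$ be easy, so that \textsc{Prepare} returns $z=\iota(x)$. If $z\notin Z_0$, the \texttt{else} branch returns $F(\iota(z))=F(x)$. If $z\in Z_0$, then \textsc{Enter} returns $z+2$, the loop is skipped, and \textsc{Leave} returns $F(x)$.

Let $x$ be hard, and put $x'=\sigma(n(x))$. Then $x'$ is hard, $x'\in R$ and $n(x')=n(x)$. The Gathering Lemma gives $\iota(x')\in Z_0$. So the program takes the first branch, and \textsc{Enter} returns $e(n(x))$. The loop now visits the codes of successive checkpoints on the run from $(q_0,x)$. If $\nxt$ is always defined, both the run and the loop are infinite. Otherwise the loop exits with $e(y)+1$, where $y$ lies on the run and $\nxt(y)$ is undefined. By \eqref{eq:out}, \textsc{Leave} returns $F(x)$.

Finally, suppose that all inputs lie in $Z_0$. Take $\iota$ to be the identity, and omit \textsc{Prepare} and the outer conditional. The same argument shows that \textsc{Enter}, the loop and \textsc{Leave}, run in sequence, compute $F$. This program has depth at most $2$, as the Empty Start Corollary claims.
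\end{proof}

An \emph{address map} on a local set $Y$ assigns to each $y\in Y$ a pose that lies within, and is determined by, a view of $y$ of fixed radius. The \emph{load} at a pose $p$ of $G$ is $10^{-|G|}$ times the number of elements with address $p$.

\begin{lemma}[Packing]
Let $Y$ be a local set of worlds or configurations with an address map, and let $U\subseteq X$ be local. If the load at every pose $p$ is at most $\mu_p(U)$, then there is a local injection $Y\to U$ that sends each element to a world whose pose is its address. In particular, if $\mu_p(Y)\le\mu_p(U)$ for all $p$, there is a pose-preserving local injection $Y\to U$.
\end{lemma}

\begin{proof}
Let $r$ be a radius for $Y$, $U$ and the address map. Fix $p$, and let $B$ be the ball of radius $2r$ around it. Whether $y$ belongs to $Y$ and has address $p$ depends only on a triple: its state (if any), its pose, and its counts on $B$. Whether a world with pose $p$ belongs to $U$ depends only on its counts on $B$.

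Cancelling the factor $10^{|G\setminus B|}$ in the hypothesis shows that there are no more admissible triples than admissible markings of $B$. Both lists depend only on the $2r$-shape of $p$. For each shape, fix an injection from the first list to the second. Apply it to rewrite $B$, place the robot at $p$, and leave the other counts unchanged. This map is injective and has radius $3r$.
\end{proof}

The next proof uses the inequality of \citet{mcdiarmid}. If $\Phi$ is a function of independent random variables, and changing the variable with index $V$ changes $\Phi$ by at most $c_V$, then $\Pr[\Phi\ge\mathbb E\Phi+\eta]\le\exp(-2\eta^2/\sum_Vc_V^2)$.

\begin{lemma}[Checkpoint]
For every controller there are integers $T,m_0$ and a local set $A\subseteq Q\times X$ with the following properties.
\begin{enumerate}
\item We have $\mu_p(A)\le10^{-4}$ at every pose of every room.
\item In a room with more than $m_0$ cells, if $y,f(y),\dots,f^{T-1}(y)$ are defined and distinct, then one of them lies in $A$.
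\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
\eta=\frac{10^{-4}}{3|Q|},\qquad L=\frac2\eta,\qquad k=(2L+1)^2,\qquad r=m_0=3k,\qquad T=2L.
\]
Give each $r$-view of a configuration an independent uniform priority in $[0,1]$. Write $y_i=f^i(y)$. We put $y$ in $A$ if its room has more than $r$ cells, $y_0,\dots,y_L$ are defined and distinct, and the least priority among their views is attained at $y_0$ or at $y_L$. For each choice of priorities this set is local.

For the second property, let $y_j$ have the least priority among $y_0,\dots,y_{2L-1}$. If $j<L$ then $y_j\in A$, and otherwise $y_{j-L}\in A$.

For the first property, fix a state $q$ and a pose $p$ in a room with more than $r$ cells. Let $y$ have this state and pose, with independent uniform counts. Let $\Phi$ be the probability over the counts that $y\in A$, viewed as a function of the priorities. It suffices to find priorities for which $\Phi\le3\eta$ for all $q$ and $p$.

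Let $K$ be the ball of radius $L$ around $p$, so that $|K|\le k$. The counts in $K$ determine whether $y_0,\dots,y_L$ are defined and distinct. Condition on counts in $K$ for which they are. Their states, poses and counts in $K$ are then fixed. Outside $K$ they all have the same counts, which are still independent and uniform. Every ball of radius $r$ has at least $r+1$ cells, so for each view $V$,
\begin{equation}\label{eq:atom}
\Pr[y_i\text{ has view }V]\le10^{-(r-k)}=10^{-2k}.
\end{equation}
We also claim that for $i\ne j$,
\begin{equation}\label{eq:collision}
\Pr[y_i\text{ and }y_j\text{ have the same view}]\le10^{-k/3}.
\end{equation}
If the two poses agree, the configurations differ in their states or inside $K$. Both views contain $K$, so the views differ. If the poses differ, the rigid motion $\gamma$ taking the first to the second fixes at most one cell. Equal views require $\gamma$ to map the first ball onto the second and to preserve counts. At least $(r+1)-1-2k=k$ cells $u$ of the first ball satisfy $u\ne\gamma u$ and $u,\gamma u\notin K$. Each pair $\{u,\gamma u\}$ meets only the pairs belonging to $\gamma u$ and $\gamma^{-1}u$, so we can select at least $k/3$ disjoint pairs. Their counts agree independently, each with probability $1/10$. This proves \eqref{eq:collision}.

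When the $L+1$ views are distinct, the probability over the priorities that $y\in A$ is $2/(L+1)$. We have $(L+1)^2\le k$, $1/\eta\le k$ and $k>10^{10}$. Therefore \eqref{eq:collision} gives
\[
\mathbb E\Phi\le\frac2{L+1}+k\,10^{-k/3}\le2\eta.
\]
Let $c_V$ be the probability that $y_0,\dots,y_L$ are defined and distinct and that $V$ is among their views. Changing the priority of $V$ changes $\Phi$ by at most $c_V$. We have $\sum_Vc_V\le L+1$, and $c_V\le(L+1)10^{-2k}$ by \eqref{eq:atom}. Hence $\sum_Vc_V^2\le k\,10^{-2k}$, and
\[
\Pr[\Phi>3\eta]\le\exp(-10^{2k}/k^3).
\]
The function $\Phi$ depends only on $q$ and the $(r+L)$-shape of $p$. The number of such cases, over all rooms, is at most $|Q|\,2^{(2r+2L+1)^2}\le k\,2^{49k^2}$. Since $k\,2^{49k^2}\exp(-10^{2k}/k^3)<1$, some choice of priorities works in all of them.
\end{proof}

The set $R$ injects into the sparse set $A$, but it may itself have density $1$ at some poses. The next lemma spreads this excess over nearby poses.

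\begin{lemma}[Gathering]
Let $R\subseteq X$ be local and let $n:R\to A$ be a local injection, where $\mu_p(A)\le10^{-4}$ for all $p$. Then there are an integer $m_1$ and a local involution $\iota$ of $X$ that maps $R$ into $Z_0$ in every room with more than $m_1$ cells.
\end{lemma}

\begin{proof}
Let $r$ be a radius for $R$ and $n$, and fix a room. Call a pose $p$ \emph{heavy} if $\mu_p(R)>1/40$ and \emph{light} otherwise. For heavy $p$, let $M(p,p')$ be the fraction of the worlds of $R$ with pose $p$ that $n$ sends to pose $p'$. For light $p$, let $M(p,\cdot)=0$. Since $n$ is injective, every column of $M$ sums to at most $\theta=40\cdot10^{-4}=1/250$. So every column of $M^j$ sums to at most $\theta^j$.

Choose $h$ so that $N=4(2hr+1)^2$ satisfies $N\theta^h\le1/2$. At most $N$ poses lie within distance $hr$ of any pose, so every row of $M^h$ sums to at most $1/2$. For heavy $p$ and light $p'$, put
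\[
H(p,p')=\sum_{j=1}^hM^j(p,p').
\]
This is the probability that the walk from $p$ with transitions $M$, stopped at its first light pose, stops at $p'$ within $h$ steps. The rows of $H$ therefore sum to at least $1/2$, and its columns sum to at most $2\theta$. Each row has at most $N$ nonzero entries and is determined by the $(h+1)r$-shape of $p$.

Let $b$ be least with $10^b\ge2N$. For heavy $p$,
\[
\sum_{p'}\lfloor3\cdot10^bH(p,p')\rfloor\ge\tfrac32\cdot10^b-N\ge10^b.
\]
So we can assign the strings of $\Sigma^b$ to light poses, giving each $p'$ a fraction at most $3H(p,p')$. Fix one such assignment for each shape.

Let $m_1=(2r+1)^2+b$ and restrict attention to rooms with more than $m_1$ cells. A world of $R$ at a light pose is addressed to that pose. A world of $R$ at a heavy pose $p$ is addressed according to its counts on the $b$ nearest cells outside the $r$-ball of $p$. Membership in $R$ does not depend on these counts, so all strings occur equally often. Heavy poses receive no load, and the load at a light pose $p'$ is at most
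\[
\frac1{40}+6\theta<\frac3{40}\le\mu_{p'}(Z_0\setminus R).
\]
The Packing Lemma gives a local injection $g:R\to Z_0\setminus R$ in these rooms. Let $\iota$ exchange $x$ and $g(x)$ for each such $x\in R$, and fix every other world.
\end{proof}

It remains to write local maps as shallow programs. We use the macro
\[
\Dec=\texttt{if (markersPresent) \{pick\} else \{put}^9\texttt{\}},
\]
which has depth $1$ and subtracts $1$ from the tag modulo $10$.

\begin{lemma}[Depth One]
Every local partial map $g$ from $Z_0$ to $Z_0\cup Z_1$ is computed, on inputs in $Z_0$, by a loop-free program of depth at most $1$.
\end{lemma}

\begin{proof}
\emph{Branching on the tag.} Let $w$ be a sequence of actions which, on the worlds with tag $s$ that can reach it, either crashes or ends with a known tag $t$. Let $w'$ be the sequence of \texttt{put} or \texttt{pick} actions that changes $t$ to $(t-s)\bmod10$. Then
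\[
\When(s,w)=\Dec^s\texttt{; if (not markersPresent) \{put}^s\texttt{; }w\texttt{; }w'\texttt{\}; }\Dec^{10-s}
\]
has the effect of $w$ if the tag is $s$, and has no effect otherwise.

\emph{Probes.} On a world with tag in $\{0,2,4,6\}$, a probe answers a question by adding $1$ to the tag if the answer is yes. It changes nothing else. The probe for ``is the front cell free?'' is \texttt{if (frontIsClear) \{put\}}. For odd $c$, the probe for ``is the front cell free with count $c$?'' is
\begin{align*}
&\Hop\texttt{; }\Dec^c\texttt{;}\\
&\texttt{if (not markersPresent) \{move; put; }\Back\texttt{; move; }\Back\texttt{\};}\\
&\Dec^{10-c}\texttt{; }\Hop.
\end{align*}
If the front cell is free, the robot moves there and faces its original cell. It adds a marker to the original cell exactly when the front cell had count $c$. If there is a wall in front, the robot stays where it is, and the conditional is skipped because the tag is even and so differs from $c$. For even $c$, we place the same code between a \texttt{put} and a \texttt{pick}, so that the tag again differs from $c$.

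\emph{Scanning the views.} Let $g$ have radius $r\ge1$, and let $x$ be the input. We make one pass for each $r$-view $V$ with tag $0$. Between passes the world is either \emph{waiting}, meaning that it equals $x$, or \emph{finished}, meaning that it equals $g(x)$ with the tag $0$ or $1$ replaced by $4$ or $6$ respectively.

The statement that $x$ has view $V$ is equivalent to a fixed list of answers to probe questions. We order the questions by breadth-first search. Each is then asked from a cell whose count, and a free path to which, are known from the earlier answers. The count on the starting cell is known to be $0$. Let $x^{(i)}$ be $x$ with the robot at the pose of question $i$ and the count on that cell replaced by $2$. If the first $i-1$ answers agree with $V$, fixed action sequences convert $x$ to $x^{(i)}$ and back.

The pass begins with a $\When(0,\cdot)$ that takes a waiting world to $x^{(1)}$. For each question $i$ it continues as follows.
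\begin{enumerate}
\item Apply the probe. The tag is in $\{0,2,4,6\}$, so this is safe.
\item Apply $\When(s,\texttt{pick})$ for $s=1,5,7$. This undoes the probe on a waiting or finished world. Any other world is $x^{(i)}$, with tag $2$ or $3$ recording the answer.
\item For the tag that disagrees with $V$, use \When{} to restore $x$. The world then waits until the next pass.
\item For the tag that agrees with $V$, use \When{} to go to $x^{(i+1)}$. After the last question the whole view is known, so instead go to the finished world by a fixed action sequence, or crash by $\texttt{pick}^{10}$ if $g$ is undefined on $V$.
\end{enumerate}
Exactly one pass matches $x$. After all passes, $\When(4,\texttt{pick}^4)$ and $\When(6,\texttt{pick}^5)$ produce $g(x)$. No conditional occurs inside another.
\end{proof}

\begin{lemma}[Depth Two]
Every local partial map $g$ from $X$ to $X$ is computed by a loop-free program of depth at most $2$.
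\end{lemma}

\begin{proof}
Let $\mathcal M$ be the class of maps computed by such programs. It is closed under composition. We use the following elementary fact.
\begin{quote}
$(*)$ Every self-map of the vertex set of a finite connected graph is a product of \emph{swaps}, which exchange the ends of one edge, and \emph{merges}, which send one end of an edge to the other. Both kinds fix all other vertices.
\end{quote}
Indeed, the swaps generate all permutations, and conjugation then gives a merge of any two vertices. Any map can be obtained by collapsing each fiber to one of its points and then permuting.

\emph{Step 1: maps that preserve the tag.} Placing the program of the Depth One Lemma inside \texttt{if (not markersPresent)} shows that $\mathcal M$ contains every local partial map from $Z_0$ to $Z_0\cup Z_1$, extended by the identity outside $Z_0$. Conjugating by $\Dec^s$ and composing over $s\in\Sigma$ gives every tag-preserving local partial map. These include the restriction of the identity to any local set. So from now on we may assume that all maps are total.

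\emph{Step 2: maps that change only the tag.} Suppose first that $g$ is such a map and is the identity in one-cell rooms. Partition the other worlds by the least number $j$ of left turns after which the front cell is free, and by the count $c$ on that cell. The map $g$ preserves each part. The program $\texttt{turnLeft}^j\texttt{; }\Hop\texttt{; }\Dec^c$ has an inverse in $\mathcal M$ and carries the part $(j,c)$ into $Z_0$. It therefore conjugates the map ``$g$ on this part, the identity elsewhere'' to a tag-preserving map. By Step 1 all these maps lie in $\mathcal M$, and their product is $g$.

In one-cell rooms, a local map that changes only the tag is a self-map of $\Sigma$. It is a product of decrements, the exchange of $0$ and $1$, and the merge $0\mapsto1$. The exchange is computed in all rooms by
\[
\texttt{if (markersPresent) \{pick; if (markersPresent) \{put\}\} else \{put\}}.
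\]
The merge, applied only in one-cell rooms, lies in $\mathcal M$ by the first sentence of Step 1. The resulting product is correct in one-cell rooms and permutes the tags in all other rooms. The preceding paragraph lets us undo that permutation and apply the desired map in those rooms.

\emph{Step 3: maps that preserve the pose.} Such a map of radius $r$ is given by a self-map of $\Sigma^B$ for each $r$-shape $B$. Apply $(*)$ to the graph on $\Sigma^B$ that joins markings differing in one cell. Each factor, applied only to worlds of shape $B$, is local and changes one fixed cell of the view. So it either preserves the tag or changes only the tag, and it lies in $\mathcal M$.

\emph{Step 4: general maps in large rooms.} Let $g$ have radius $r$. Call a room large if it has more than $(4r+1)^2$ cells. In this step all maps are extended by the identity to the other rooms.

For a pose $p$ of a large room, let $u(p)$ be the first cell at distance exactly $2r+1$ from it. For a world $y$ with pose $p$, let $\lambda(y)$ be the count on $u(p)$. Each set $\{y:\lambda(y)=s\}$ has density $1/10$ at every pose. So does each set $\{x:\lambda(g(x))=s\}$. To see this, fix the room, the pose of $x$ and its $r$-view. These determine the pose $p'$ of $g(x)$. The cell $u(p')$ is at distance at least $r+1$ from the robot in $x$, so its count is still uniform and is unchanged by $g$.

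Applying the Packing Lemma for each $s$ gives pose-preserving local bijections $\alpha$ and $\beta$ such that $\alpha(x)$ has tag $\lambda(g(x))$ and $\beta(y)$ has tag $\lambda(y)$. Then $\beta g\alpha^{-1}$ preserves the tag. By Steps 1 and 3, $\mathcal M$ contains
\[
\beta^{-1}\circ(\beta g\alpha^{-1})\circ\alpha,
\]
which equals $g$ in large rooms and the identity elsewhere.

\emph{Step 5: general maps in small rooms.} Up to rigid motions there are finitely many remaining rooms, and we treat them one at a time. Fix such a room $G$, and let $\Gamma$ be the group of rigid motions that preserve it. This group acts freely on poses, and hence on $X_G$. The map $g$ commutes with $\Gamma$. Conversely, by (L2), every self-map of $X_G$ that commutes with $\Gamma$ defines a local map on the copies of $G$, which we extend by the identity.

Join two $\Gamma$-orbits if they contain worlds $x,y$ with the same pose or the same tag. This graph is connected. A swap or merge along such an edge lifts to the map $\gamma x\leftrightarrow\gamma y$ or $\gamma x\mapsto\gamma y$ for $\gamma\in\Gamma$. The lift preserves the pose or the tag, so it lies in $\mathcal M$. By $(*)$, some product $g'$ of lifts induces the same map on orbits as $g$.

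For each orbit representative $x$, choose $\gamma_x\in\Gamma$ with $g(x)=g'(\gamma_xx)$. The map $\tau(\gamma x)=\gamma\gamma_xx$ commutes with $\Gamma$ and preserves the tag, and $g=g'\circ\tau$ on $X_G$. Composing these maps over all small rooms with the map from Step 4 gives $g\in\mathcal M$.
\end{proof}

\subsection{Efficiency Analysis}
\label{sec:size}

In the Checkpoint Lemma, $T=O(|Q|)$ and the radius is $O(|Q|^2)$. In the Gathering Lemma, we can take $h$ and $b$ to be $O(\log r)$. The Packing Lemma and each operation in (L1) increase radii by at most a constant factor. \textsc{Compile} applies them a constant number of times to $A$ and to the $T$-step simulation of $f$. All five maps therefore have radius polynomial in $|Q|$.

For a map of radius $r$, the Depth One Lemma makes $2^{O(r^2)}$ passes of polynomial length. The factorization in $(*)$ has length polynomial in the number of vertices, so the Depth Two Lemma uses $2^{\operatorname{poly}(r)}$ factors of radius $\operatorname{poly}(r)$. The compiled program thus has size $2^{\operatorname{poly}(|Q|)}$.

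Only the order of the priorities matters, and the density bound has finitely many cases to check. Every other choice is also made from a finite list, so the compilation is effective. Finally, each loop iteration except the last advances the simulated run. For a fixed controller, the compiled program is therefore slower on halting runs by at most a constant factor, independent of the grid.

\end{document}
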